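\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathcal R}
\newcommand{\Qon}{\mathcal Q^{\mathrm{on}}}
\newcommand{\Qba}{\mathcal Q^{\mathrm{batch}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathop{\mathbf E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\KL}[2]{d_{KL}(#1\|#2)}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\title{Quantum Predictive Learning with Many Queries:\\ The Trade-off between Advantage and Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
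A quantum learner can hold exponentially less data than any classical one if it has to answer a single testing query about a relational concept. It has essentially no advantage if it has to answer all queries. We determine what happens in between.

If $m$ qubits suffice to answer $k$ random queries, arriving one at a time, then $O(m/\eps^2)\cdot2^{O(m/(\eps^2k))}$ classical bits suffice to answer any number of them, losing $\eps$ in accuracy. If the $k$ queries arrive together and the labels have $\ell$ bits, then the exponent becomes $O(\sqrt{m\ell/k})$ for constant $\eps$. Both statements hold for every concept class, and both exponents are optimal.

In the language of one-way communication, this is a direct sum theorem for every relation that has an exponential quantum advantage under a product distribution: $k$ successive instances with the same input for Alice cost $\Theta(k)$ times as much as one, even for exponentially large $k$. The same holds for simultaneous instances when the labels are short, and it can fail when they are long. Direct sums of this form were previously proved for particular problems. For Hidden Matching we find the cost of $k$ successive queries for every $k$.
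\end{abstract}

\section{Introduction}

This paper determines how the advantage of a quantum learner decays with the number of questions that it must answer.

Let $X$ be a finite set of \emph{queries}, $D$ a distribution over $X$, and $Y$ a finite set of \emph{labels} of length $\ell=\lceil\log|Y|\rceil\ge1$. A \emph{concept} is a relation $c\subseteq X\times Y$, and $y$ is a valid answer to $x$ if $(x,y)\in c$. A teacher knows a concept $c$ from a class $\C$. In the \emph{learning phase} the teacher gives the learner a message about $c$, for example some training examples. In the \emph{testing phase} the learner must answer queries drawn independently from $D$. Its \emph{accuracy} is the expected fraction of valid answers.

A classical message can be read any number of times, so the number of testing queries is immaterial. Let $\R_\alpha(\C)$ be the number of classical bits needed for accuracy $\alpha$. A quantum message may be damaged by every answer. Let $\Qon_{\alpha,k}(\C)$ be the number of qubits needed for accuracy $\alpha$ on $k$ queries when each must be answered before the next is seen. Let $\Qba_{\alpha,k}(\C)$ be the number needed when all $k$ are seen at once.

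These are also one-way communication costs, with the teacher as Alice and the learner as Bob. We always assume that the queries are independent of the concept and that there is no prior entanglement.

\subsection{Previous work}

Gavinsky~\cite{G08} studied the two extreme values of $k$. Building on the Hidden Matching problem~\cite{BJK04}, he gave a class that needs exponentially many classical bits, while a constant number of quantum examples is enough for one query. He called a class with no concise classical hypotheses \emph{unspeakable}. He also proved that a quantum learner who can answer \emph{all} queries has no such advantage, because quantum and classical one-way costs coincide, up to a constant factor, when Bob has no input. The learner in~\cite{G08} uses fresh examples for each query. That paper does not say whether this is necessary, for its own class or for any other.

Gilboa, Jain and McClean~\cite{GJM24} called this the \emph{asymmetric direct sum} question. They proved that $k$ instances of Hidden Matching on $N$ vertices require $\Omega(\sqrt k)$ qubits, and gave bounds for several other problems. Voronova~\cite{V26} obtained a bound linear in $k$ for a problem of this type. The recent preprint~\cite{L26} gives the optimal order $k\log N$ for Hidden Matching when $k\le N^{1/2-\Omega(1)}$, and asks whether it persists up to $k=\sqrt N/\log N$.

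The general results that we know concern labels from a small set, or very large $k$. For small label sets a concise classical hypothesis always exists~\cite{A04,GA23}. Chaturvedi~\cite{C26} shows that an online learner with $m$ qubits can beat $m$ classical bits by $\eps$ in accuracy only if $m=\Omega(\eps^2k)$. His proof lets the classical learner rehearse the test, and then applies the bounds of Holevo and Pinsker. It implies our Theorem~\ref{t_on}, with a better prefactor, when $k$ exceeds a constant times $m/\eps^2$. That inequality places no restriction on the advantage when $k$ is smaller, and this is the range where exponential advantages occur.

\subsection{Our results}

We bound the advantage for every class and every $k$. The constants in the next two theorems are absolute.

\begin{theorem}\label{t_on}
If $\Qon_{\alpha,k}(\C)\le m$ and $0<\eps<\alpha$, then
\[\R_{\alpha-\eps}(\C)\le O(m/\eps^2)\cdot2^{O(m/(\eps^2k))}.\]
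\end{theorem}

\begin{theorem}\label{t_ba}
If $\Qba_{\alpha,k}(\C)\le m$ and $0<\eps<\alpha$, then
\[\R_{\alpha-\eps}(\C)\le O(m/\eps^4)\cdot2^{O(\sqrt{m\ell/k}\,/\eps^2)}.\]
\end{theorem}

Thus, in the online case, the advantage is at most exponential in the number of qubits spent \emph{per query}. Read in the other direction, the theorems turn any classical lower bound into a quantum lower bound for many queries.

\begin{corollary}\label{c_sum}
Fix $\eps>0$ and let $R=\R_{\alpha-\eps}(\C)$. For all $k$,
\begin{align*}
\Qon_{\alpha,k}(\C)&=\Omega\big(\min\{k,R\}\cdot\log(2+R/k)\big),\\
\Qba_{\alpha,k}(\C)&=\Omega\big(\min\{k,R\}\cdot\log^2(2+R/k)/\ell\big).
\end{align*}
In particular, suppose that one query costs $q$ qubits and that $R\ge2^{\gamma q}$ for a constant $\gamma>0$. Then $\Qon_{\alpha,k}(\C)=\Theta(kq)$ for all $k\le2^{\gamma q/2}$. If $\ell=O(q)$, then also $\Qba_{\alpha,k}(\C)=\Theta(kq)$ in this range.
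\end{corollary}

So an exponential advantage cannot be amortized over successive queries: sending $k$ copies of the message is optimal up to a constant factor. The corollary recovers the order $k\log N$ of~\cite{L26} from the classical lower bound for Hidden Matching alone. It also shows that \emph{every} unspeakable class with labels of length $O(\log|X|)$ needs $\Omega(k)$ quantum examples for $k$ queries (Corollary~\ref{c_unsp}). The independence of queries and concept is essential, as promise problems can have a reusable exponential advantage~\cite[Section 5.3]{GJM24}.

Our bounds are optimal in the following ways (cf.\ Theorem~\ref{t_hm} and Corollary~\ref{c_tight}).
\begin{itemize}
\item Hidden Matching meets the online bound of Corollary~\ref{c_sum} for every $k$. Its cost is $\Theta(\min\{k,\sqrt N\}\log(2+N/k^2))$. So, for random matchings and fixed accuracy, the order $k\log N$ does not persist up to $k=\sqrt N/\log N$.
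\item The exponent in Theorem~\ref{t_on} is optimal in all three parameters $m$, $k$ and $\eps$.
\item For constant $\eps$, the exponent in Theorem~\ref{t_ba} is optimal in $m$, $k$ and $\ell$. In particular, a batch of queries can be exponentially cheaper than the same queries asked one by one.
\end{itemize}

Both upper bounds come from one statement about communication in which Bob has no input (Theorem~\ref{t_desc}). The single-input theorem of~\cite{G08} lets Bob \emph{sample} the outcome of a measurement on Alice's state. Ours lets him \emph{write down the whole distribution} of the next part of the outcome, given the earlier parts.

The proof tracks the von Neumann entropy that the learner's state has for an observer who sees the transcript but not the concept. On average this entropy falls by at most $m/k$ per query. A measurement that removes little entropy can be approximated by bounded observables, however many outcomes it has, and the values of bounded observables can be communicated classically. The entropy loss is Groenewold's information gain~\cite{Gr71}, and its connection with simplifying measurements is the subject of Winter's measurement compression theorem~\cite{W04}. Conditioning on a random prefix is familiar from de Finetti theorems~\cite{BH13}. A related entropy is also part of a potential function in~\cite{C26}.

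\section{Definitions and more}

We write $[a]=\{1,\dots,a\}$, and $\log$ is to base $2$. The von Neumann entropy $S(\cdot)$, the relative entropy $\KL\cdot\cdot$ and the mutual information $I(\cdot:\cdot)$ are measured in nats. Total variation distance is denoted by $\TV$. Message lengths are positive integers, and we assume that $D$ has full support.

\subsection{The models of learning}

The teacher and the learner are computationally unlimited and may use public coins.

\begin{definition}
$\R_\alpha(\C)$ is the least length of a classical message, depending on $c$, from which the learner answers $x\sim D$ validly with probability at least $\alpha$, for every $c\in\C$.

A $k$-query quantum learner receives an $m$-qubit state $\rho_c$ and independent queries $x_1,\dots,x_k\sim D$, and outputs $y_1,\dots,y_k$. It has accuracy $\alpha$ if $\frac1k\sum_t\Pr[(x_t,y_t)\in c]\ge\alpha$ for every $c\in\C$. It is online if it outputs $y_t$ before receiving $x_{t+1}$. The least $m$ permitting accuracy $\alpha$ is $\Qba_{\alpha,k}(\C)$, and the least such $m$ for online learners is $\Qon_{\alpha,k}(\C)$.
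\end{definition}

Only the message is charged, and the learner's workspace is unbounded.

There are finitely many deterministic classical protocols of any given length $\Lambda$. By the minimax theorem, $\R_\beta(\C)\le\Lambda$ holds if for every distribution $\mu$ on $\C$ some $\Lambda$-bit protocol has accuracy at least $\beta$ on average over $c\sim\mu$. Once $\mu$ is given, the public coins of a quantum protocol can be fixed without reducing its average accuracy.

A distribution $p'$ on $X\times Y$ defines a randomized hypothesis, which answers $x$ by a sample from $p'(\cdot|x)$ (arbitrarily, if this is undefined). Write $p'_X$ for the marginal on $X$. On a query $x\sim D$, the joint law of query and answer is at distance $\TV(D,p'_X)$ from $p'$. Hence, for any other distribution $p$ on $X\times Y$, the accuracy of this hypothesis on $c$ is at least
\begin{equation}\label{e_acc}
p(c)-2\TV(p,p')-\TV(p_X,D),
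\end{equation}
where $p(c)$ is the probability of the set $c$.

\subsection{Three lemmas}

The following tools are known, and we prove them in the forms that we need. The first is a version of the single-input theorem of~\cite{G08}; see~\cite{FW15} for an exact simulation.

\begin{lemma}\label{l_samp}
Let $\{E_u\}$ be a POVM in dimension $d\le2^m$, let Alice know a state $\rho$, and let $0<\delta\le1/2$. Using public coins, she can generate $u$ with distribution $\Tr(E_u\rho)$ and send $m+O(\log(1/\delta))$ bits that reveal $u$ to Bob, except with probability at most $\delta$.
\end{lemma}

\begin{proof}
The public coins provide independent samples $u_1,u_2,\dots$ from the distribution $\Tr(E_u)/d$. Alice accepts $u_i$ with probability $\Tr(E_{u_i}\rho)/\Tr(E_{u_i})\le1$. Each trial succeeds with probability $1/d$, and the first accepted sample has the required distribution. She sends its index if that is at most $\lceil d\ln(1/\delta)\rceil$, and reports failure otherwise.
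\end{proof}

The second is the matrix multiplicative weights method~\cite{AK07}, used as in online learning of quantum states~\cite{ACHKN18}.

\begin{lemma}\label{l_mw}
Let $q$ be a distribution on a finite set $V$, and let $0\preceq F_v\preceq I$, for $v\in V$, be operators in dimension $d\le2^m$. Let Alice know a state $\varphi$, and let $0<\eta\le1$. Using public coins and $\lceil4m/\eta^2\rceil$ bits, she can give Bob a description of a random state $\omega$ such that
\[\E_\omega\sum_vq(v)\,|\Tr F_v(\varphi-\omega)|\le\eta.\]
\end{lemma}

\begin{proof}
Let $T=\lceil4m/\eta^2\rceil$ and $\theta=\sqrt{m/T}\le1$. The public coins provide independent $v_1,\dots,v_T\sim q$. Define inductively
\[Z_j=\Tr\exp\Big(\theta\sum_{i<j}H_i\Big),\qquad\omega_j=Z_j^{-1}\exp\Big(\theta\sum_{i<j}H_i\Big),\qquad H_j=\pm F_{v_j},\]
with the sign chosen so that $\Tr H_j(\varphi-\omega_j)\ge0$. Alice sends the $T$ signs.

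By the Golden--Thompson inequality and $e^z\le1+z+z^2$ for $|z|\le1$,
\[Z_{j+1}\le Z_j\Tr(\omega_je^{\theta H_j})\le Z_j\exp(\theta\Tr H_j\omega_j+\theta^2).\]
Also $Z_1\le e^m$ and $Z_{T+1}\ge\exp(\theta\sum_j\Tr H_j\varphi)$. Therefore
\[\sum_{j=1}^T|\Tr F_{v_j}(\varphi-\omega_j)|\le m/\theta+\theta T=2\sqrt{mT}\le\eta T.\]
Since $v_j$ is independent of $\omega_j$, Bob can take $\omega=\omega_j$ for a uniformly random $j\in[T]$.
\end{proof}

The third is a form of the quantum substate theorem~\cite{JRS02}. Its proof uses the smoothing operator of Datta and Renner~\cite{DR09}.

\begin{lemma}\label{l_sub}
Let $\tau,\sigma$ be states with $\operatorname{supp}\tau\subseteq\operatorname{supp}\sigma$, and let $L>e$. There is an operator $0\preceq\tau'\preceq L\sigma$ with
\[\|\tau-\tau'\|_1^2\le\frac{8\,\KL\tau\sigma}{\ln L-1}.\]
\end{lemma}

\begin{proof}
Work on the support of $\sigma$. Put $A=L\sigma$ and let $\Delta$ be the positive part of $\tau-A$, so that $\tau\preceq A+\Delta$. If $\Delta=0$, take $\tau'=\tau$. Otherwise let $P$ project onto the support of $\Delta$, and put $a=\Tr P\tau$ and $b=\Tr P\sigma$. Then $0<\Tr\Delta=a-Lb\le a$. By data processing and the inequality $z\ln(z/z')\ge z-z'$,
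\[\KL\tau\sigma\ge a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}\ge a\ln L+b-a\ge a(\ln L-1).\]

Let $G=A^{1/2}(A+\Delta)^{-1/2}$ and $\tau'=G\tau G^\dagger$. Then $G^\dagger G\preceq I$ and $\tau'\preceq G(A+\Delta)G^\dagger=A$. The operator $W=I-(G+G^\dagger)/2$ is positive semidefinite. Using $(A+\Delta)^{1/2}\succeq A^{1/2}$, we get
\[\Tr W\tau\le\Tr W(A+\Delta)=\Tr(A+\Delta)-\Tr\big(A^{1/2}(A+\Delta)^{1/2}\big)\le\Tr\Delta\le a.\]
Hence $\|(I-G)\tau^{1/2}\|_2^2\le2\Tr W\tau\le2a$. Finally, $\tau-\tau'=(I-G)\tau+G\tau(I-G)^\dagger$, and the Cauchy--Schwarz inequality gives $\|\tau-\tau'\|_1\le2\sqrt{2a}$.
\end{proof}

\section{Classical hypotheses from reusable quantum ones}

\subsection{Describing a distribution when Bob has no input}

Consider the following experiment. A concept $c\sim\mu$ is drawn, and an $m$-qubit state $\rho_c$ is measured by a fixed POVM $\{E_w\}$ with outcomes $w=(w_1,\dots,w_r)\in V^r$, where $V$ is finite. An independent index $t\in[r]$ is chosen uniformly, and $u=(w_1,\dots,w_{t-1})$. Note that $u$ determines $t$. Let $p_{c,u}$ be the distribution of $w_t$ given $c$ and $u$.

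\begin{theorem}\label{t_desc}
For every $0<\delta\le1/2$ there is a public-coin classical one-way protocol of length
\[O(m/\delta^2)\cdot e^{16m/(\delta^2r)}\]
with the following property. Alice, given $c$, generates $u$ according to its conditional distribution in the experiment. Bob outputs a description of a distribution $\tilde p$ on $V$, and on average over $c\sim\mu$ and all coins,
\[\E\TV(\tilde p,p_{c,u})\le3\delta.\]
\end{theorem}

The length does not depend on $|V|$, although even one sample from $p_{c,u}$ may be much longer than the message.

\begin{proof}
We ignore concepts and prefixes of probability zero. Let $\sigma=\sum_c\mu(c)\rho_c$, and compress all operators to the support of $\sigma$. For a prefix $u$, let $E_u$ be the sum of $E_w$ over all $w$ extending $u$. Define
\[q(u)=\Tr E_u\sigma,\qquad\tau_u=\frac{\sigma^{1/2}E_u\sigma^{1/2}}{q(u)},\qquad G_c=\mu(c)\,\sigma^{-1/2}\rho_c\,\sigma^{-1/2},\]
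and $q(v|u)=q(uv)/q(u)$ for $v\in V$. Each $\tau_u$ is a state and $\{G_c\}$ is a POVM. Directly from the definitions,
\begin{equation}\label{e_bayes}
\tau_u=\sum_vq(v|u)\tau_{uv},\qquad\Pr[c|u]=\Tr G_c\tau_u,\qquad p_{c,u}(v)=q(v|u)\frac{\Tr G_c\tau_{uv}}{\Pr[c|u]}.
\end{equation}

\emph{A typical step removes little entropy.} The first identity in~\eqref{e_bayes} gives
\[\sum_vq(v|u)\KL{\tau_{uv}}{\tau_u}=S(\tau_u)-\sum_vq(v|u)S(\tau_{uv}).\]
Average this over the prefixes of each length $0,\dots,r-1$ and sum over the lengths. The right-hand sides telescope to at most $S(\sigma)\le m$. So for $u$ as in the experiment and $v\sim q(\cdot|u)$,
\[\E_{u,v}\KL{\tau_{uv}}{\tau_u}\le m/r.\]
Put $L=\exp(1+8m/(\delta^2r))$. By Lemma~\ref{l_sub} and Jensen's inequality, there are operators $0\preceq\tau'_{uv}\preceq L\tau_u$ with
\begin{equation}\label{e_smooth}
\E_{u,v}\|\tau_{uv}-\tau'_{uv}\|_1\le\delta.
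\end{equation}

\emph{Such a step is described by bounded observables.} Taking inverses on the support of $\tau_u$, define
\[F_{u,v}=\frac1L\,\tau_u^{-1/2}\tau'_{uv}\,\tau_u^{-1/2},\qquad\varphi_{c,u}=\frac{\tau_u^{1/2}G_c\,\tau_u^{1/2}}{\Pr[c|u]}.\]
Then $0\preceq F_{u,v}\preceq I$, the operator $F_{u,v}$ does not depend on $c$, and $\varphi_{c,u}$ is a state. Since $\tau'_{uv}$ is supported within the support of $\tau_u$,
\[g_{c,u}(v):=L\,q(v|u)\Tr F_{u,v}\varphi_{c,u}=q(v|u)\frac{\Tr G_c\tau'_{uv}}{\Pr[c|u]}.\]
Compare this with~\eqref{e_bayes}. As $\{G_c\}$ is a POVM, \eqref{e_smooth} implies
\begin{equation}\label{e_g}
\E_{c,u}\|g_{c,u}-p_{c,u}\|_1\le\E_{u,v}\sum_c|\Tr G_c(\tau'_{uv}-\tau_{uv})|\le\delta.
\end{equation}

\emph{The protocol.} The operators $E_u/r$, over all prefixes of length less than $r$, form a POVM. Its outcome on $\rho_c$ is distributed as $u$ given $c$. Alice generates and sends $u$ by Lemma~\ref{l_samp}. The players then apply Lemma~\ref{l_mw} to the distribution $q(\cdot|u)$, the operators $F_{u,v}$ and the state $\varphi_{c,u}$, with $\eta=\delta/L$. Bob obtains $\omega$ and computes
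\[\tilde g(v)=L\,q(v|u)\Tr F_{u,v}\omega\ge0.\]
He outputs $\tilde p=\tilde g/\|\tilde g\|_1$, or an arbitrary distribution if $\tilde g=0$. The total length is $m+O(\log(1/\delta))+\lceil4mL^2/\delta^2\rceil$, as claimed.

Suppose first that $u$ is always delivered. Lemma~\ref{l_mw} gives $\E\|\tilde g-g_{c,u}\|_1\le\delta$, so $\E\|\tilde g-p_{c,u}\|_1\le2\delta$ by~\eqref{e_g}. Normalizing moves $\tilde g$ by $|1-\|\tilde g\|_1|\le\|\tilde g-p_{c,u}\|_1$ in $\ell_1$-distance. Therefore $\TV(\tilde p,p_{c,u})\le\|\tilde g-p_{c,u}\|_1$. Failure to deliver $u$ adds at most $\delta$ to the expected error.
\end{proof}

\subsection{Queries that arrive one at a time}

\begin{proof}[Proof of Theorem~\ref{t_on}]
Fix a distribution $\mu$ on $\C$, and fix the public coins of the quantum protocol. Drawing $k$ queries from $D$ and running the learner on them is a single POVM on the $m$-qubit message. Its outcome is $w=((x_1,y_1),\dots,(x_k,y_k))$.

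Apply Theorem~\ref{t_desc} with $V=X\times Y$, $r=k$ and $\delta=\eps/6$. The classical learner uses the hypothesis defined by $\tilde p$.

The quantum learner is online, so $x_t$ is independent of $c$ and of the earlier queries and answers. Hence the marginal of every $p_{c,u}$ on $X$ is exactly $D$. Moreover, $\E p_{c,u}(c)$ is the average accuracy of the quantum learner, which is at least $\alpha$. By~\eqref{e_acc}, the classical learner has average accuracy at least $\alpha-6\delta=\alpha-\eps$. The minimax theorem completes the proof.
\end{proof}

\subsection{Queries that arrive together}

In a batch, the early answers may depend on the later queries, so the marginal of $p_{c,u}$ on $X$ may be far from $D$. We repair this by mixing the distributions obtained from many independent prefixes, using Wyner's soft covering argument~\cite{Wy75}. Longer prefixes make each description cheaper but require more descriptions. Balancing the two costs produces the square root.

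\begin{proof}[Proof of Theorem~\ref{t_ba}]
Fix $\mu$ and the public coins as before. We let the learner permute its queries at random and undo the permutation on the answers. Then the pairs $w_t=(x_t,y_t)$ are exchangeable given $c$, and each is valid with probability at least $\alpha$ on average over $c$.

Suppose first that $m>k\ell$. Let $F_{x,y}$ be the POVM element for answering $y_1=y$ when $x_1=x$ and the other queries are random. Apply Lemma~\ref{l_mw} to $\rho_c$, with $q$ the product of $D$ and the uniform distribution on $Y$, and with $\eta=\eps2^{-\ell}$. Bob answers $x$ with the distribution $y\mapsto\Tr F_{x,y}\omega$, which loses at most $\eps$ in accuracy. The length is $O(m4^\ell/\eps^2)$. This suffices, since $\ell<\sqrt{m\ell/k}$.

Now let $m\le k\ell$, and put
\[r=\min\big\{\lceil\sqrt{mk/\ell}\,\rceil,\ \lceil k/2\rceil\big\},\qquad\lambda=2(r-1)\ell/k,\qquad\delta=\eps/8.\]
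Both $m/r$ and $\lambda$ are at most $2\sqrt{m\ell/k}$. We use Theorem~\ref{t_desc} for the POVM that draws all $k$ queries, runs the learner, and reports only $(w_1,\dots,w_r)$.

Fix $t\le r$. Given $c$, the queries $x_t,\dots,x_k$ are mutually independent, and by exchangeability each has the same mutual information with $w_{<t}$. They are also independent of $x_{<t}$. Hence
\[(k-t+1)\,I(x_t:w_{<t}\mid c)\le I(x_{\ge t}:w_{<t}\mid c)=I(x_{\ge t}:y_{<t}\mid c,x_{<t})\le(t-1)\ell.\]
Since $k-t+1\ge k/2$, we have $I(x_t:w_{<t}\mid c)\le\lambda$.

Let $f_{c,u}(x)=(p_{c,u})_X(x)/D(x)$. For every $c$ and $x$ we have $\E_{u|c}f_{c,u}(x)=1$. The information bound says that $\E[f\ln f]\le\lambda$, where $(c,u)$ is as in the experiment and $x\sim D$ is independent of it. Put $K=e^{1+\lambda/\delta}$. We claim that
\begin{equation}\label{e_tail}
\E[f\cdot\mathbf1_{f>K}]\le\delta.
\end{equation}
If $\lambda=0$, then $f=1$ identically. Otherwise, the function $z\ln z-z+1$ is nonnegative, and it is at least $z\lambda/\delta$ for $z>K$. Its expectation at $z=f$ is at most $\lambda$, which proves~\eqref{e_tail}.

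The players run the protocol of Theorem~\ref{t_desc} independently $M=\lceil K/\delta^2\rceil$ times on the same $c$. This gives prefixes $u_1,\dots,u_M$ and outputs $\tilde p_1,\dots,\tilde p_M$. Put
\[p=\frac1M\sum_ip_{c,u_i},\qquad p'=\frac1M\sum_i\tilde p_i.\]
The classical learner uses the hypothesis defined by $p'$. We have $\E p(c)\ge\alpha$ and $\E\TV(p,p')\le3\delta$.

It remains to compare $p_X$ with $D$. Split $f$ into $f\mathbf1_{f\le K}$ and $f\mathbf1_{f>K}$. For fixed $c$ and $x$, the first part has variance at most $K\E_{u|c}f=K$. The second part is bounded by~\eqref{e_tail}. Therefore
\[2\E\TV(p_X,D)=\E\Big|\frac1M\sum_if_{c,u_i}(x)-1\Big|\le\sqrt{K/M}+2\delta\le3\delta.\]
By~\eqref{e_acc}, the average accuracy is at least $\alpha-6\delta-3\delta/2\ge\alpha-\eps$. The total length is
\[O(m/\delta^4)\cdot\exp\Big(\frac{16m}{\delta^2r}+\frac\lambda\delta\Big)\le O(m/\eps^4)\cdot2^{O(\sqrt{m\ell/k}\,/\eps^2)},\]
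and the minimax theorem completes the proof.
\end{proof}

\subsection{Direct sums and unspeakable classes}

\begin{proof}[Proof of Corollary~\ref{c_sum}]
Let $m=\Qon_{\alpha,k}(\C)$ and $z=m/k$. Theorem~\ref{t_on} gives $R/k\le O(z)2^{O(z)}$. If $z\le1$, then $R=O(m)$ and $R/k=O(1)$, so the claimed bound holds. If $z>1$, then $\log(2+R/k)=O(z)$, and it holds again.

For $m=\Qba_{\alpha,k}(\C)$, Theorem~\ref{t_ba} gives $R/k\le O(z)2^{O(\sqrt{z\ell})}$. If $z\ell\le1$, then $R=O(m)$ and $R/k=O(1)$. Otherwise $\log(2+R/k)=O(\sqrt{z\ell})$. The claimed bound follows in both cases.

Under the last assumption of the corollary, $k\le R$ and $\log(R/k)\ge\gamma q/2$. The matching upper bound $kq$ comes from $k$ independent runs of the one-query protocol.
\end{proof}

Let $D$ be uniform and $n=\lceil\log|X|\rceil$. A family of functions $X\to Y$ \emph{approximates} $\C$ if for every concept some member has accuracy at least $2/3$. The class is \emph{unspeakable} if every such family has size $2^{2^{\Omega(n)}}$~\cite{G08}. A quantum example is a superposition over the pairs $(x,y)\in c$, so it occupies $n+\ell$ qubits.

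\begin{corollary}\label{c_unsp}
Let $\C$ be unspeakable, with $\ell\le\operatorname{poly}(n)$. There is $\gamma>0$ such that $\Qon_{5/6,k}(\C)=\Omega(kn)$ for all $k\le2^{\gamma n}$. If $\ell=O(n)$, then $\Omega(k)$ quantum examples are necessary in this range, even for a batch of queries.
\end{corollary}

\begin{proof}
Take a protocol of length $R=\R_{3/4}(\C)$, and make all its coins public. Each value of the coins defines at most $2^R$ hypotheses. For every concept, one of these has accuracy at least $2/3$ with probability at least $1/4$ over the coins. So $O(1+\log|\C|)$ suitable values of the coins yield a family that approximates $\C$. Since $\log|\C|\le2^{n+\ell}$, we get $R\ge2^{\Omega(n)}$. Now apply Corollary~\ref{c_sum} with $\eps=1/12$.
\end{proof}

In particular, the learner of~\cite{G08}, which spends $O(1)$ examples on each query, is optimal in this range.

\section{Optimality of our bounds}

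We first show that Hidden Matching meets the online bound for constant $\eps$. We then construct classes that account for the dependence on $\eps$ and on $\ell$.

\subsection{Hidden Matching for every number of queries}

Let $N$ be a power of $2$. A concept of $\mathrm{HM}_N$ is given by $C\in\{0,1\}^N$. A query is a uniformly random perfect matching on $[N]$, and a valid answer is one of its edges $\{i,j\}$ together with $C_i\oplus C_j$. For uniform $C$, a classical message of $\Lambda$ bits permits accuracy at most $1/2+O(\Lambda/\sqrt N)$~\cite[Theorem 2]{BRSW11}.

\begin{theorem}\label{t_hm}
For every constant $1/2<\alpha<1$ and all $k\ge1$,
\[\Qon_{\alpha,k}(\mathrm{HM}_N)=\Theta\big(\min\{k,\sqrt N\}\cdot\log(2+N/k^2)\big).\]
\end{theorem}

The upper bound keeps a state after an unsuccessful search for an edge, an idea used in quantum streaming algorithms~\cite{K21}.

\begin{proof}
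The lower bound is Corollary~\ref{c_sum} with $\eps=(\alpha-1/2)/2$ and $R=\Omega(\sqrt N)$.

For the upper bound, let $Z$ count the edges of a random matching inside a fixed set of $a\ge3$ vertices. Then
\[\E Z=\frac{a(a-1)}{2(N-1)},\qquad\E Z(Z-1)=\frac{a(a-1)(a-2)(a-3)}{4(N-1)(N-3)}\le(\E Z)^2,\]
so $\operatorname{Var}Z\le\E Z$. Put $\delta=(1-\alpha)/4$ and $s=\lfloor\delta N/k\rfloor$.

If $s^2<64N/\delta$, then $k=\Omega(\sqrt N)$. In this case the teacher sends the first $O(\sqrt N)$ bits of $C$. By Chebyshev's inequality they cover an edge of each query with probability at least $\alpha$.

Otherwise, the teacher sends $\nu=\lceil16(N/s)\ln(1/\delta)\rceil=\Theta(k)$ copies of
\[s^{-1/2}\sum_{i\in[s]}(-1)^{C_i}\ket i.\]
These copies lie in the symmetric subspace, so they fit in
\[\Big\lceil\log\binom{s+\nu-1}{\nu}\Big\rceil\le\big\lceil\nu\log\big(e(1+s/\nu)\big)\big\rceil=O\big(k\log(2+N/k^2)\big)\]
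qubits. The learner expands the message back into $\nu$ registers.

Let $U_1=[s]$. On query $t$, let $W_t$ be the set of endpoints of the edges of that matching lying inside $U_t$, and let $U_{t+1}=U_t\setminus W_t$. The learner measures, on each unused copy, whether its index lies in $W_t$. A copy that passes is now used. Its state is proportional to $\sum_{i\in W_t}(-1)^{C_i}\ket i$, and measuring it in the basis of vectors $\ket i\pm\ket j$, over the edges $\{i,j\}$, gives a valid answer.

The sets $W_t$ are disjoint and depend only on the queries. Given the queries, each of the $\nu$ copies therefore passes at time $t$ with probability $|W_t|/s$, independently of the other copies.

We have $\E|W_t|\le s^2/N\le\delta s/k$ for all $t$. So $|U_t|\ge s/2$, except with probability $2\delta$. Given such a $U_t$, the expected number of edges inside it is at least $s^2/(16N)\ge4/\delta$. By Chebyshev's inequality, $|W_t|\ge s^2/(16N)$, except with probability $\delta$. In that case no copy passes with probability at most $\exp(-\nu s/(16N))\le\delta$. Each query thus fails with probability at most $4\delta=1-\alpha$.
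\end{proof}

At $k=\sqrt N/\log N$ the cost is $O(k\log\log N)$. This upper bound applies to batches as well.

\subsection{A concept class that meets both exponents}

Let $N$ be prime, and let $B,g\ge1$ be integers with $2g\le\sqrt N$. Put $J=\lfloor\sqrt N/(2g)\rfloor\ge\sqrt N/(4g)$. For $b\in[J]^g$ and $a\in\mathbb Z_N$, define
\[e_{b,a}=\frac1{\sqrt N}\sum_{z\in\mathbb Z_N}\exp\Big(\frac{2\pi\sqrt{-1}}N\big(az+b_1z^2+\dots+b_gz^{g+1}\big)\Big)\ket z.\]
For fixed $b$ these vectors form an orthonormal basis of $\mathbb C^N$. Weil's bound says that the exponential sum of a polynomial of degree $1\le d<N$ over $\mathbb Z_N$ has modulus at most $(d-1)\sqrt N$~\cite[Theorem 5.38]{LN97}. Hence
\begin{equation}\label{e_weil}
|\langle e_{b,a},e_{b',a'}\rangle|\le g/\sqrt N\qquad\text{for }b\ne b'.
\end{equation}

Let $\Gamma=(\Gamma_1,\dots,\Gamma_B)\in(\mathbb C^N)^B$ have independent standard Gaussian real and imaginary parts. Put
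\[\psi_i=\frac{\Gamma_i}{\|\Gamma_i\|},\qquad\kappa_{i,b}=\frac1{\sqrt N}\sum_a|\re\langle e_{b,a},\psi_i\rangle|\in[0,1].\]
Call $\Gamma$ \emph{good} if no $\re\langle e_{b,a},\Gamma_i\rangle$ vanishes and the average of $\kappa_{i,b}$ over $i$ and $b$ is at least $1/2$.

The norm and the direction of $\Gamma_i$ are independent, so
\[\E|\re\langle e_{b,a},\psi_i\rangle|=\frac{\sqrt{2/\pi}}{\E\|\Gamma_i\|}\ge\frac1{\sqrt{\pi N}}.\]
Thus $\E\kappa_{i,b}\ge1/\sqrt\pi$, and $\Gamma$ is good with probability at least $2/\sqrt\pi-1>1/8$.

\begin{definition}
The queries of $\C_{N,B,g}$ are uniformly random pairs $(i,j)\in[B]\times[J]$. Its labels are triples $(b,a,s)\in[J]^g\times\mathbb Z_N\times\{\pm1\}$. Every good $\Gamma$ defines a concept, in which $(b,a,s)$ is a valid answer to $(i,j)$ if
\[j\in\{b_1,\dots,b_g\}\qquad\text{and}\qquad s\cdot\re\langle e_{b,a},\Gamma_i\rangle>0.\]
\end{definition}

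\begin{theorem}\label{t_class}
For every integer $T\ge1$ and every $k\le BTg/2$, a message of $B\lceil\log(N+1)\rceil$ qubits suffices to answer $k$ queries of $\C_{N,B,g}$ with accuracy $1/2+1/(8\sqrt T)$. If $g=1$, the learner is online. On the other hand, for every $0<\eps\le1/2$,
\[\R_{1/2+\eps}(\C_{N,B,g})\ge\frac{\eps^2B\sqrt N}{4g^2}-3.\]
\end{theorem}

The quantum learner lets a weak signal interfere with a known reference state, as in homodyne detection. Interference with a reference level is also used in~\cite{C26}.

\begin{proof}[Proof of the quantum upper bound]
The teacher chooses a good $\Gamma$ that defines the concept. For each $i\in[B]$ it sends $(\ket\bot+\ket{\psi_i})/\sqrt2$, where $\ket\bot$ is an additional basis vector. The learner spreads each such state over $T$ registers by the isometry
\[\ket\bot\mapsto\ket\bot^{\otimes T},\qquad\ket z\mapsto\frac1{\sqrt T}\sum_{p=1}^T\ket\bot^{\otimes(p-1)}\ket z\ket\bot^{\otimes(T-p)}.\]
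The reduced state of each register is
\[\Big(1-\frac1{2T}\Big)\kb\bot\bot+\frac1{2T}\kb{\psi_i}{\psi_i}+\frac1{2\sqrt T}\big(\kb{\psi_i}\bot+\kb\bot{\psi_i}\big).\]
For each $b$, the vectors $(N^{-1/2}\ket\bot+s\,e_{b,a})/\sqrt2$, indexed by $(a,s)$, define a rank-one POVM. On the state above it gives
\[\Pr[a,+1]-\Pr[a,-1]=\frac{\re\langle e_{b,a},\psi_i\rangle}{\sqrt{TN}}.\]
So $s$ is the sign of $\re\langle e_{b,a},\Gamma_i\rangle$ with probability $1/2+\kappa_{i,b}/(2\sqrt T)$.

For each $i$, the learner divides the queries with first coordinate $i$ into consecutive groups of $g$. It pads the last group with random queries if necessary. The second coordinates of a group form a uniformly random $b\in[J]^g$. For the $p$th group, if $p\le T$, the learner measures the $p$th register of block $i$ with the POVM for $b$. It answers every query in the group by $(b,a,s)$. For later groups it answers $(b,0,s)$ with a random sign $s$, which is valid with probability $1/2$.

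A query belongs to a later group only if at least $Tg$ earlier queries have the same first coordinate. Whatever that coordinate is, Markov's inequality bounds this probability by $k/(BTg)\le1/2$. As $\Gamma$ is good, the accuracy is at least
\[\frac12+\frac12\cdot\frac{1/2}{2\sqrt T}=\frac12+\frac1{8\sqrt T}.\]
For $g=1$ each query is answered when it arrives.
\end{proof}

\begin{proof}[Proof of the classical lower bound]
View $\Gamma$ as a standard Gaussian vector in $\mathbb R^{2NB}$. Let $v_1,\dots,v_n$ be unit vectors in this space whose Gram matrix $\Sigma$ satisfies $I/2\preceq\Sigma\preceq3I/2$. We first show that for all $\theta>0$,
\begin{equation}\label{e_mgf}
\E\exp\Big(\theta\sum_{j=1}^n\big(\mathbf1_{v_j\cdot\Gamma>0}-\tfrac12\big)\Big)\le e^{\theta^2n/3}.
\end{equation}

The vector $(v_j\cdot\Gamma)_j$ is distributed as $\xi+\zeta/\sqrt2$. Here $\zeta$ is standard Gaussian, and $\xi$ is an independent centered Gaussian with covariance $\Sigma-I/2\preceq I$. Given $\xi$, the indicators are independent with means $\Phi(\sqrt2\xi_j)$, where $\Phi$ is the standard normal distribution function. By Hoeffding's lemma, the left-hand side of~\eqref{e_mgf} is at most
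\[e^{\theta^2n/8}\,\E\exp\Big(\theta\sum_j\big(\Phi(\sqrt2\xi_j)-\tfrac12\big)\Big).\]
The last sum has mean zero and is a $\sqrt{n/\pi}$-Lipschitz function of $\xi$. A centered $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\E e^{\theta F}\le e^{\theta^2L^2/2}$~\cite[Theorem 5.5]{BLM13}. This applies here because the covariance of $\xi$ is at most $I$. Since $1/8+1/(2\pi)<1/3$, we obtain~\eqref{e_mgf}.

Fix a deterministic hypothesis $h$. We may assume that its answer to each $(i,j)$ has $j\in\{b_1,\dots,b_g\}$, since other answers are never valid. Associate with this answer the vector $s\,e_{b,a}$, placed in block $i$ and viewed as a real vector. The answer is valid exactly when this vector has positive inner product with $\Gamma$. Let $Z_h$ be the number of valid answers minus $BJ/2$.

Each pair $(i,b)$ is used for at most $g$ queries. We can therefore partition the queries into $g$ sets, none of which repeats a pair $(i,b)$. Within each set, \eqref{e_weil} bounds the absolute off-diagonal row sums of the Gram matrix by $Jg/\sqrt N\le1/2$. So~\eqref{e_mgf} applies to each set, and H\"older's inequality gives
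\[\E e^{\theta Z_h}\le e^{g\theta^2BJ/3}.\]

Suppose that $\Lambda$ bits suffice for accuracy $1/2+\eps$. Average over good $\Gamma$ and fix all coins. This leaves a family of at most $2^\Lambda$ hypotheses with $\E[\max_hZ_h\mid\Gamma\text{ good}]\ge\eps BJ$. By Jensen's inequality,
\[e^{\theta\eps BJ}\le\E\Big[\sum_he^{\theta Z_h}\Bigm|\Gamma\text{ good}\Big]\le8\cdot2^\Lambda e^{g\theta^2BJ/3}.\]
Taking $\theta=3\eps/(2g)$ gives
\[\Lambda+3\ge\frac3{4\ln2}\cdot\frac{\eps^2BJ}g\ge\frac{\eps^2B\sqrt N}{4g^2}.\qedhere\]
\end{proof}

\subsection{Connection to the two trade-offs}

\begin{corollary}\label{c_tight}
Let $B$ be even, let $N$ be a sufficiently large prime, and put $m=B\lceil\log(N+1)\rceil$.
\begin{enumerate}
\item For any $T\ge1$, put $\eps=1/(16\sqrt T)$, $k=BT/2$ and $\alpha=1/2+2\eps$. The class $\C_{N,B,1}$ has $\Qon_{\alpha,k}\le m$ and
\[\R_{\alpha-\eps}\ge\Omega(\eps^2m)\cdot2^{\Omega(m/(\eps^2k))}-3.\]
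\item For any $g\le N^{1/8}$, put $k=Bg/2$. The class $\C_{N,B,g}$ has $\ell=\Theta(g\log N)$, $\Qba_{5/8,k}\le m$ and
\[\R_{9/16}\ge m\cdot2^{\Omega(\sqrt{m\ell/k})}.\]
\item For $B=2$ and $k=g=\lfloor N^{1/8}\rfloor$, this class has $\Qba_{5/8,k}=O(\log N)$ and $\Qon_{5/8,k}=\Omega(N^{1/8}\log N)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first part, $m/(\eps^2k)=512\lceil\log(N+1)\rceil$ and $B\sqrt N=\Omega(mN^{1/4})$, so the claim follows from Theorem~\ref{t_class}.

In the second part, take $T=1$ and $\eps=1/16$. Then $m\ell/k=\Theta(\log^2N)$, and Theorem~\ref{t_class} gives $\R_{9/16}=\Omega(BN^{1/4})$, which is at least $mN^{1/8}$ for large $N$.

The third part follows from this classical bound and Corollary~\ref{c_sum}.
\end{proof}

In the first part, $T$ sets $\eps$, $B$ sets $\eps^2k$, and $N$ sets $m/(\eps^2k)$. These choices are independent. Up to constant factors in the parameters, they cover the whole range $1\le\eps^2k\le m$. Theorem~\ref{t_on} is therefore optimal there, up to the constant in its exponent and a factor polynomial in $1/\eps$.

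\section{Open problems}

Our lower bounds concern the expected fraction of valid answers. Is there a corresponding strong direct product theorem? That is, if the message is much shorter than Corollary~\ref{c_sum} requires, must there be a concept on which the probability of answering an $\alpha$ fraction of the queries is $2^{-\Omega(k)}$?

For Hidden Matching, Corollary~\ref{c_sum} and Theorem~\ref{t_hm} place the batch cost between $\Omega(k\log^2(2+N/k^2)/\log N)$ and $O(k\log(2+N/k^2))$ when $k\le\sqrt N$. These bounds separate when $k=N^{1/2-o(1)}$. We do not know whether seeing all the matchings in advance helps in that range.

Finally, our classical hypotheses need not be efficiently constructible or efficiently evaluable, as was already the case for the transformation in~\cite{G08}. It would be interesting to identify natural families of quantum learners for which Theorem~\ref{t_desc} can be made efficient.

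\end{document}
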